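\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cO}{\mathcal{O}}

\title{Queue Size versus Time at Maximum Throughput\\ of Adversarial Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic broadcasting by $n$ stations on a multiple access channel, against an adversary that injects at most $t+b$ packets in any $t$ consecutive rounds, where $b\ge1$.
The optimal worst-case number of queued packets is known to be $\Theta(n^2+b)$.
We ask how long the adversary needs to bring this worst case about, and show that the leading constant depends on the time available.
All bounds are for sufficiently large~$n$.
We give an algorithm with at most $n^2/2+b+\cO(n^{8/5}\log(nt))$ packets queued at round~$t$.
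Every deterministic algorithm can be made to queue $n^2/2+b+\Omega(n^{8/5})$ packets within $n^7$ rounds.
So both the constant~$1/2$ and the exponent~$8/5$ are optimal for executions of polynomial length at least~$n^7$.
The constant $1/2$ can be sustained for $2^{o(n^{2/3})}$ rounds, but not forever: every deterministic algorithm can be made to queue $0.608\,n^2+b-\cO(n)$ packets within $n^{2n+2}$ rounds.
We also give an algorithm that never queues more than $0.987\,n^2+b+\cO(n)$ packets.
The algorithms use $\cO(\log n)$ control bits per message and cause no collisions.
The lower bounds, without the term~$b$, hold even for the window adversary of burstiness~$2$.
\end{abstract}

\section{Introduction}

A multiple access channel is a medium shared by $n$ stations that work in synchronous rounds.
A message reaches everyone when its sender is the only station transmitting in that round.
The channel can therefore deliver at most one packet per round.

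Suppose that an adversary injects packets at this very rate, into stations of its choice.
A round without a delivery can then never be made up for.
Chlebus, Kowalski, and Rokicki~\cite{CKR09} showed that a deterministic distributed algorithm can nevertheless keep the queues bounded.
Their algorithm stores at most $2(n^2+b)$ packets against the leaky-bucket adversary of burstiness~$b+1$.
They also proved that every algorithm can \emph{eventually} be forced to store $(n/2-1)^2$ packets.

We ask what is hidden in the word ``eventually.''
Can the adversary do all the harm it is capable of in polynomially many rounds?
One might expect so.
The queues grow only when a round is wasted, a good algorithm wastes only $\cO(n^2)$ rounds under full-rate traffic, and the adversary can simulate the algorithm to see where it is vulnerable.

The answer turns out to be negative.
The optimal queue size reaches $(\frac12+o(1))n^2+b$ in polynomial time, and stays there for $2^{o(n^{2/3})}$ rounds.
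Later it rises by a further $\Omega(n^2)$ packets.
Thus an algorithm can postpone a constant fraction of its unavoidable waste for a superpolynomially long time.

\paragraph{Related work.}

Adversarial queuing originates in the work of Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK} on routing.
It was applied to multiple access channels by Bender et al.~\cite{BFHKL} for randomized backoff, and by Chlebus et al.~\cite{CKR12} for deterministic algorithms.

The closest work is~\cite{CKR09}.
We borrow two ideas from it: moving a station with a long queue to the front of a list, and having the adversary inject where the algorithm will look last.
Bienkowski et al.~\cite{BJKK} gave an algorithm whose total queue size exceeds that of the best centralized schedule by $\cO(n^2)$, for unrestricted injections.
As in their algorithm, our stations keep public thresholds on queue sizes and search for packets in excess of them.
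Anantharamu et al.~\cite{ACKR} bounded the queues of the algorithm of~\cite{CKR09} by $\rho(1+\rho)n^2$ plus burstiness at rates $\rho<1$.
Hradovich et al.~\cite{HKK} achieved queues $\cO(n^2+b)$ at rate~$1$ with only two stations switched on at a time.
Linear queues are possible when each station has its own fixed injection rate~\cite{ACR}.
To our knowledge, the best lower bound on the coefficient of~$n^2$ at rate~$1$ has remained~$1/4$, no upper bound below~$1$ was known, and the dependence on time has not been studied.

Time has been studied in the variable-processor cup game, a centralized problem with full information.
Kuszmaul and Westover~\cite{KW} forced linear backlog there in exponential time, and Kuszmaul and Narayanan~\cite{KN} showed that cubic time suffices.
Some of our tools are familiar from other areas.
Dummy packets resemble the place-holder packets of network optimization~\cite{HN}, and exponential weights are standard in online load balancing~\cite{AAFPW}.
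Taking a packet from each queue and gathering these packets in one queue is essentially a move of Bulgarian solitaire, whose fixed points are staircases~\cite{Brandt}.

\paragraph{Summary of the results.}

Let $Q(n,b,T)$ be the least bound on the number of queued packets that a deterministic algorithm can guarantee for the first $T$ rounds, against the leaky-bucket adversary of rate~$1$ and burstiness $b+1\ge2$.
Table~\ref{tab:results} collects our bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|}
\hline
\textsf{number of rounds} & \textsf{lower bound} & \textsf{upper bound}\\
\hline\hline
$n^7\le T\le n^{\cO(1)}$ & $n^2/2+\Omega(n^{8/5})$ & $n^2/2+\cO(n^{8/5}\log^{3/5}n)$\\
\hline
$n^7\le T\le 2^{o(n^{2/3})}$ & $n^2/2+\Omega(n^{8/5})$ & $n^2/2+o(n^2)$\\
\hline
$n^{2n+2}\le T\le\infty$ & $0.608\,n^2-\cO(n)$ & $0.987\,n^2+\cO(n)$\\
\hline
\end{tabular}
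\caption{Bounds on $Q(n,b,T)-b$, for $b\ge1$ and sufficiently large~$n$.}
\label{tab:results}
\end{table}

The constant $1/2$ has a simple source.
To avoid wasting rounds, the queues must be at least $0,1,\ldots,n-3$ in some order, apart from two stations.
Algorithm \textsc{Keep-Staircase} maintains such a staircase with few additional packets.
The next term, of order about $n^{8/5}$, arises because the adversary may either concentrate its packets or spread them, and these threats call for different orders of transmissions.
With unlimited time, the adversary can exploit this conflict to force a quadratic surplus.
Algorithm \textsc{Guard-The-Front} shows that the coefficient of~$n^2$ still stays below~$1$.
We do not determine its exact value for unbounded executions.

Neither algorithm needs to know~$b$ or to detect collisions.
The lower bounds allow collision detection and any number of control bits.
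They use only the window adversary of burstiness~$2$, whereas the quadratic lower bound in~\cite{CKR09} is for the stronger leaky-bucket adversary.

\paragraph{Structure of the document.}

Section~\ref{sec:prelim} gives the model and three preliminary facts.
Section~\ref{sec:short} treats executions of limited length, and Section~\ref{sec:long} treats arbitrarily long ones.
Each of these two presents an algorithm followed by a lower bound.
Section~\ref{sec:conclusion} lists open problems.

\section{Technical Preliminaries}
\label{sec:prelim}

We use the model of~\cite{CKR09}.
The stations have names $1,\ldots,n$ and know~$n$.
We assume throughout that $n$ is sufficiently large, and write $\lg$ for the binary logarithm.

\paragraph{The channel and algorithms.}

Queues are initially empty.
In a round, each station first transmits or pauses, then obtains feedback from the channel, then receives its new packets, and finally changes state.
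A message contains at most one packet and possibly control bits.
It is \emph{heard} by all stations if it is the only message of the round, and its packet then leaves the system.
A round in which no packet is heard is \emph{void}.
Algorithms are deterministic and treat packets as abstract tokens.
So the action of a station depends only on its name, on earlier feedback, and on its own earlier injections.
Local computation is free.
The \emph{load} at a round is the number of packets in all stations at the end of that round.

\paragraph{Adversaries.}

The \emph{leaky-bucket adversary of type $(1,b)$} injects at most $t+b$ packets in any $t$ consecutive rounds.
The \emph{window adversary of type $(1,w)$} injects at most $w$ packets in any $w$ consecutive rounds.
Its injections are also allowed by the leaky-bucket type $(1,w-1)$, so our upper bounds apply to it.

Our lower bounds use \emph{regular} injections: two packets in every odd round and none in even rounds.
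These are allowed by the window type $(1,2)$ and by the leaky-bucket type $(1,1)$.
The leaky-bucket adversary of type $(1,b)$ can follow a regular pattern and add $b-1$ packets in one round of its choice.
Each lower bound for regular injections therefore holds for this adversary with $b-1$ added.

\paragraph{Polling with dummy packets.}

Both of our algorithms have the following form.
A station may keep imaginary \emph{dummy} packets, and its \emph{holding} is the number of its real and dummy packets together.
In each round exactly one station is \emph{polled}, and only this station transmits.
It sends a real packet if it has one, and otherwise discards a dummy.
In both cases it sends a \emph{report} in control bits.

An execution is divided into \emph{passes}.
A pass polls distinct stations, in an order determined by a public state of which all stations keep identical copies.
After each poll, the reports may trigger a rule that updates the public state and ends the pass.
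If all $n$ stations are polled and no rule applies, then the pass \emph{fails}.
In that case each station creates one dummy, and the public state is restored to what it was before the pass.

\begin{lemma}
\label{lem:load}
Suppose that all holdings are positive at the start of each pass.
Let $X$ bound the total holding initially and at the start of each failed pass that ends by round~$t$.
Then the load at round~$t$ is at most $X+n+b$ against the leaky-bucket adversary of type $(1,b)$.
\end{lemma}

\begin{proof}
Consider the rounds from the start of the last such failed pass through round~$t$, or from the start of the execution if there is no such pass.
Let $k$ be their number.
In these rounds, $k$ real or dummy packets are removed, at most $k+b$ packets are injected, and at most $n$ dummies are created.
The load is at most the total holding.
\end{proof}

\paragraph{From executions to vectors.}

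For the lower bounds, call stations $n-1$ and $n$ \emph{spare}, and the other $N=n-2$ stations \emph{working}.
We describe the queues of the working stations by a vector $x$ of nonnegative integers.
We write $|x|$ for the sum of its entries, and compare vectors entry by entry.

A \emph{schedule} for $x$ is a sequence $v_1,\ldots,v_m$ of working stations that omits exactly one working station and contains each station~$i$ at most $x_i$ times.
For $0\le k\le m$, the stations $v_1,\ldots,v_k$ are \emph{polled by step~$k$}, and $U_k$ is the set of the other working stations.
The vector $x^{(k)}$ is obtained from $x$ by removing one packet for each term of $v_1,\ldots,v_k$.
A \emph{cap at step~$k$} is a vector $c$, with integer or infinite entries, such that
\[
c_i=x^{(k)}_i \ \text{ for } i\notin U_k,\qquad c_i\ge x_i\ \text{ for } i\in U_k,\qquad |c|>|x|.
\]
So a cap leaves room for more than $k$ new packets in the stations not yet polled.
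We say that $x$ \emph{leads into} a set~$R$ if $x$ has a schedule such that, for every cap $c$ at every step, some $x'\in R$ satisfies $x'\le c$.
A \emph{chain of length $S$ and size $Q_0$} is a sequence of nonempty sets $R_0\subseteq\cdots\subseteq R_S$ of vectors of sum~$Q_0$, such that every vector of $R_j$ leads into $R_{j+1}$, for $j<S$.

\begin{lemma}
\label{lem:chain}
Let $Q$ and $S$ be positive integers.
If an algorithm has load at most $Q$ in the first $S(Q+2)^3$ rounds under all regular injections, then there is a chain of length $S$ and size at most~$Q$.
\end{lemma}

\begin{proof}
A \emph{history} is an initial part of an execution with regular injections and an even number of rounds.
Extensions of histories are always meant to be histories.
The load at the end of a history equals its number of void rounds.
Let $\tau$ be the even number among $Q+1$ and $Q+2$.

Say that an extension \emph{improves} a history if it has more void rounds, or equally many void rounds and fewer packets in the spare stations.
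Start with the empty history, and repeatedly pass to an improving extension by at most $S\tau$ rounds, as long as one exists.
Within the first $(Q+1)^2S\tau\le S(Q+2)^3$ rounds, both counts lie between $0$ and~$Q$, and their pair never repeats in this process.
So the process stops after fewer than $(Q+1)^2$ improvements, at a history~$\alpha$.

Consider extensions of $\alpha$ by at most $S\tau$ rounds.
None has a new void round, so exactly one station transmits in each new round, and it sends a packet.
If the extension injects only into working stations, then no spare station transmits in it.
Let $R_j$ consist of the vectors at the ends of the extensions of $\alpha$ by at most $j\tau$ rounds that inject only into working stations.
For $0\le j\le S$, these sets are nonempty and nested, and their vectors have a common sum $Q_0\le Q$.

Let $x\in R_j$, where $j<S$, be reached by a history~$\beta$.
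We build a schedule for $x$ with the following invariant.
\begin{quote}
Consider the extensions of $\beta$ by $\tau$ rounds whose first $k$ rounds inject only into $U_k$ and the spare stations.
In all of them the first $k$ messages are the same, and are sent by $v_1,\ldots,v_k$.
\end{quote}
This is trivial for $k=0$.
The invariant implies that the first $k$ messages carry packets counted in~$x$.
Hence $x^{(k)}\ge0$ and $k\le Q<\tau$.

Suppose that the invariant holds for $k$ and that $|U_k|\ge2$.
Let $V$ consist of $U_k$ and the spare stations, and let $h=\lceil k/2\rceil$.
The injections into $u\in V$ in the first $k$ rounds form a vector $a_u\in\{0,1,2\}^h$.
Every choice with $\sum_{u\in V}a_u=(2,\ldots,2)$ is possible.
The feedback does not depend on this choice.
So the decision of $u$ to transmit in round $k+1$ is a function $f_u(a_u)\in\{0,1\}$, and the decisions of the stations outside $V$ are fixed.
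Exactly one station transmits, so $\sum_{u\in V}f_u(a_u)$ is the same for all choices.

We claim that each $f_u$ is constant.
Take two other stations $u',u''\in V$.
Let $e$ be a unit vector, and let $a\in\{0,1,2\}^h$ be zero in the coordinate of~$e$.
For $d\in\{0,1\}$, compare the choices
\[
(a_u,a_{u'})=(a+(d+1)e,\,0)\qquad\text{and}\qquad(a_u,a_{u'})=(a+de,\,e),
\]
with all the remaining packets going to~$u''$.
This gives
\[
f_u(a+(d+1)e)-f_u(a+de)=f_{u'}(e)-f_{u'}(0).
\]
So $f_u(a)$, $f_u(a+e)$, $f_u(a+2e)$ form an arithmetic progression in $\{0,1\}$, and must be equal.
The claim follows.

The transmitter in round $k+1$ is therefore the same station $v_{k+1}$ for all choices.
It is a working station, as is seen by injecting only into~$U_k$.
Its message is the same whenever it has received no injections.
This proves the invariant for $k+1$.
We continue until $|U_k|=1$, which must happen because $k\le Q$.

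Finally, let $c$ be a cap at step~$k$.
We have $|c|-|x^{(k)}|\ge k+1\ge2\lceil k/2\rceil$.
So we can extend $\beta$ by $2\lceil k/2\rceil\le\tau$ rounds while injecting only into $U_k$, with at most $c_i-x_i$ packets for station~$i$.
The resulting vector belongs to $R_{j+1}$ and is at most~$c$.
\end{proof}

A vector is \emph{above the staircase} if, for each integer $h\ge0$, at most $h$ of its entries are smaller than~$h$.
Any $k$ entries of such a vector, in increasing order, are at least $0,1,\ldots,k-1$.

\begin{lemma}
\label{lem:staircase}
In a chain of length $S\ge N$, every vector of $R_{S-N}$ is above the staircase.
\end{lemma}

\begin{proof}
We show by induction on $h\le N$ that a vector $x\in R_{S-h}$ has at most $h$ entries smaller than~$h$.
This is trivial for $h=0$.
For $h>0$, take the cap at the last step of the schedule that is infinite at the omitted station~$u$.
It yields $x'\in R_{S-h+1}$ with $x'_i\le x_i-1$ for all $i\ne u$.
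At most $h-1$ entries of $x'$ are smaller than $h-1$, so at most $h$ entries of $x$ are smaller than~$h$.
\end{proof}

\section{Executions of Limited Length}
\label{sec:short}

We give an algorithm that stays close to the staircase for a long time.
Then we show that its surplus is optimal up to a logarithmic factor for executions of polynomial length at least~$n^7$.

\paragraph{Algorithm that keeps a staircase.}

Algorithm \textsc{Keep-Staircase}$(M,L)$ has positive integer parameters $M,L\le n$.
We put $r=\lceil n/L\rceil$ and $\delta=32r/M$, and require $\delta\le1$.

The public state consists of a list of the stations and a real number $\sigma_i$ for each station~$i$, called its \emph{slack}.
Positions in the list are numbered $1,\ldots,n$ from the front.
They are divided into $r$ \emph{blocks} of $L$ consecutive positions, the last block possibly shorter.
A station $i$ at position $k_i$ has \emph{credit}
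\[
(1+\delta)(n-k_i)+\sigma_i .
\]
The holding of a station will always be at least its credit.
Put $K_s=M\lceil\lg(4n(s+1)^2)\rceil$.
Initially the list is ordered by names and all slacks equal~$K_0$.
Each station starts with as many dummies as its credit, rounded up.

The \emph{weight} of station $i$ is $\varphi_i=2^{-\sigma_i/M}$.
At the start of a pass, let $F_i$ be the total weight of $i$ and the stations ahead of it.
Let $G_i$ be the same sum restricted to the block of~$i$.
The \emph{key} of $i$ is
\[
\kappa_i=\min\{\,8F_i/M,\ G_i,\ L\varphi_i\,\},
\]
and its \emph{class} is $\lfloor\lg\kappa_i\rfloor$.
Keys and classes stay fixed during the pass.
Stations are polled in nondecreasing order of keys, with ties broken by names.

A polled station $i$ reports its \emph{excess} $e_i$.
This is its holding minus its credit just before the poll, rounded down, or $2n$ if that is smaller.
Its slack then decreases by~$1$.
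We say that $i$ \emph{reaches} a block if the first position $k$ of the block satisfies $k_i-e_i/2\le k\le k_i$.
After a station $v$ is polled, the first applicable rule among the following is executed and ends the pass.
\begin{enumerate}
\item[(1)] If $e_v\ge2k_v$, then $v$ moves to the front and its slack increases by~$2$.
\item[(2)] If $L$ polled stations in the class of $v$ have excess at least $M$, then the slack of each of them increases by~$M$.
\item[(3)] If $M+1$ polled stations in the class of $v$ reach a common block, then take the first such block, and let $u$ be the one among these stations nearest to the front.
The other $M$ are moved, in their present order, to the $M$ positions starting at the first position of the block of~$u$.
They keep their slacks.
\end{enumerate}
A station pushed back by rule (1) or~(3) keeps its credit.
Its slack thus grows by $1+\delta$ for each position it loses.
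Finally, if a rule has ended the $s$th pass, then all slacks greater than $K_s$ are \emph{cut} to~$K_s$.

A poll lowers both the holding and the credit by~$1$.
A rule raises the credit of a station by at most its excess, because $1+\delta\le2$.
So holdings indeed never fall below credits.

The intuition is as follows.
A heavy station is one that is running short of packets.
The first term of the key favors polling from the front, which is right when the adversary concentrates its packets in one station.
The other two terms bring forward the stations where a moderate excess would be of little use.
Their total weight is small enough for the extra slope~$\delta$ to pay for polling them out of order.

\begin{lemma}
\label{lem:weight}
At the start of every pass the total weight is less than $1/2$.
In particular, all holdings are positive.
\end{lemma}

\begin{proof}
A failed pass leaves the weights unchanged.
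We show that a pass ended by a rule does not increase the total weight before the cut.
Let $v$ be its last polled station, and put $\pi=\kappa_v$.
Every polled station has key at most~$\pi$, so it belongs to one of the sets
\[
P=\{i: F_i\le M\pi/8\},\qquad P'=\{i: G_i\le\pi\ \text{ or }\ \varphi_i\le\pi/L\}.
\]
The set $P$ is an initial segment of the list, of weight at most $M\pi/8$.
The stations with $G_i\le\pi$ form an initial segment of each block.
So $P'$ has weight at most $r\pi+n\pi/L\le2r\pi$.
A poll multiplies a weight by $2^{1/M}\le1+1/M$.

Suppose that rule (1) applies.
We have $F_v\ge M\pi/8$, so all polled stations behind $v$ belong to~$P'$.
Their weight grows by at most $2r\pi/M$.
The slack of $v$ and of every station ahead of it has a net increase of at least~$\delta$.
As $2^{-\delta/M}\le1-\delta/(2M)$, their weight drops by at least
\[
\frac{\delta F_v}{2M}\ge\frac{\delta\pi}{16}=\frac{2r\pi}{M}.
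\]

Suppose that rule (2) or (3) applies.
The polls increase the total weight by at most $\pi/8+2r\pi/M<\pi/4$.
Every station in the class of $v$ has key greater than $\pi/2$.
Rule~(2) halves $L$ weights, each at least $\pi/(2L)$.
Rule~(3) pushes $u$ and the stations ahead of it in its block back by $M$ positions.
This at least halves their weights, which add up to at least $G_u\ge\pi/2$.
Either rule thus decreases the total weight by at least $\pi/4$.

The initial total weight is $n2^{-K_0/M}$, and the cut after pass $s$ adds at most $n2^{-K_s/M}$.
So the total weight at the start of a pass is at most $\sum_{s\ge0}1/(4(s+1)^2)<1/2$.
It follows that all slacks exceed~$M$, and so all holdings are positive.
\end{proof}

\begin{theorem}
\label{thm:keep}
Against the leaky-bucket adversary of type $(1,b)$, the load of \textsc{Keep-Staircase}$(M,L)$ at any round $t$ is at most
\[
\frac{n^2}{2}+b+\cO\Bigl(\frac{n^3}{LM}+(nM+L^2)\log(nt)\Bigr).
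\]
For $M=\lceil n^{3/5}\rceil$ and $L=\lceil n^{4/5}\rceil$, this is $n^2/2+b+\cO(n^{8/5}\log(nt))$.
\end{theorem}

\begin{proof}
A pass that ends by round $t$ has number at most~$t$.
At its start, the credits add up to at most
\[
(1+\delta)\frac{n^2}{2}+nK_t=\frac{n^2}{2}+\cO\Bigl(\frac{n^3}{LM}+nM\log(nt)\Bigr).
\]
The initial total holding obeys the same estimate.

Suppose that the pass fails.
Rule (1) never applied, so $e_i<2k_i\le2n$ for all~$i$.
The holding of a station does not decrease before its poll.
Hence the total holding at the start of the pass exceeds the total credit by at most $n+\sum_ie_i$.
All keys lie between $2^{-K_t/M}/M$ and $1/2$, so there are $\cO(\log(nt))$ classes.

The stations with $e_i<M$ contribute at most $nM$ to $\sum_ie_i$.
Now fix a class.
Rule (2) never applied, so its stations with $M\le e_i<2L$ contribute at most~$2L^2$.
A station with $2L\le e_i<2k_i$ reaches at least $\lfloor e_i/(2L)\rfloor\ge e_i/(4L)$ blocks.
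Rule (3) never applied, so each block is reached by at most $M$ stations of the class.
The stations of the class with $e_i\ge2L$ thus contribute at most $4LrM\le8nM$.

Altogether $\sum_ie_i=\cO((nM+L^2)\log(nt))$.
Lemmas~\ref{lem:load} and~\ref{lem:weight} complete the proof.
\end{proof}

When the number of rounds is known, the parameters can be tuned to it.

\begin{corollary}
\label{cor:horizon}
If $\lg(nT)\le n^{2/3}/1024$, then $Q(n,b,T)\le n^2/2+b+\cO(n^{8/5}\log^{3/5}(nT))$.
\end{corollary}

\begin{proof}
Put $g=\lg(nT)$, $M=\lceil n^{3/5}g^{-2/5}\rceil$, and $L=\lceil n^{4/5}g^{-1/5}\rceil$.
Then $LM\ge64n$, so $\delta\le1$ and Theorem~\ref{thm:keep} applies.
\end{proof}

\paragraph{Lower bound in polynomial time.}

The adversary watches whether the algorithm polls long queues before short ones.
If so, it spreads packets over short queues, and the long queues lose their surplus.
If not, it gives all packets to one long queue, and the short queues lose theirs.

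\begin{theorem}
\label{thm:short}
For every deterministic algorithm, some regular injections make the load exceed $n^2/2+n^{8/5}/400$ within $n^7$ rounds.
\end{theorem}

\begin{proof}
Suppose otherwise.
Lemma~\ref{lem:chain} gives a chain of length $2N+1$ and size $Q_0\le n^2/2+n^{8/5}/400$.
All vectors of $R_{N+1}$ are above the staircase, by Lemma~\ref{lem:staircase}.
Put $E=Q_0-\binom N2$ and $D=N^{8/5}/300$, so that $E+N\le D$.

For any vector $x$ and any \emph{level} $\ell\in\{1,\ldots,N\}$, define the surplus
\[
s_x(\ell)=|\{i:x_i\ge\ell\}|-(N-\ell).
\]
Let $x\in R_{N+1}$.
Its surpluses are nonnegative and add up to at most $E\le D$.
Also $s_x(\ell)\le\ell$ and $s_x(\ell-1)\ge s_x(\ell)-1$.
A surplus $s$ at one level thus forces a total of at least $s+(s-1)+\cdots+1$, so $s_x(\ell)\le\sqrt{2D}$.
Consequently, for levels $\ell<\ell'$,
\begin{equation}
\label{eq:dense}
|\{i:\ell\le x_i<\ell'\}|\ge\ell'-\ell-\sqrt{2D}.
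\end{equation}

Put $W=\lceil4\sqrt D\rceil$ and $J=\lfloor N/(4W)\rfloor$.
Then $JW\ge N/5$ and $J\ge N/(25\sqrt D)$.
Let $I_g=\{(g-1)W+1,\ldots,gW\}$, and call $I_1,\ldots,I_J$ \emph{bands}.
Station $i$ is \emph{in} a band when $x_i$ belongs to it, and is \emph{high} when $5N/8\le x_i\le7N/8$.
By~\eqref{eq:dense}, there are at least $W/2$ stations in each band and at least $N/5$ high stations.

Let $\omega(\ell)=\max\{0,\min\{\ell-N/2,\,N-\ell\}\}/N$.
Define
\[
\Phi(x)=\sum_{\ell=1}^N\omega(\ell)s_x(\ell),\qquad
\Psi(x)=\sum_{g=1}^J\min\Bigl\{\frac{2D}{J},\sum_{\ell\in I_g}s_x(\ell)\Bigr\},\qquad
\Gamma=\Phi+\frac{80D}{N^2}\Psi .
\]
These functions are nondecreasing in every entry of~$x$, and $0\le\Gamma\le D$ on $R_{N+1}$.
We show that every $x\in R_j$, for $j\le N$, has a cap $c$ with $\Gamma(c)\le\Gamma(x)-D/N$.
Some vector of $R_{j+1}$ then satisfies the same inequality.
Repeating this $N+1$ times from $R_0$ gives a contradiction.

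Take the schedule of~$x$, and let $m$ be its length.
A cap at step $m$ dominates a vector above the staircase.
So the $N-1$ polled stations hold at least $\binom{N-1}2$ packets in~$x^{(m)}$, and $m\le E+N-1<D$.
Let $k$ be the first step by which $\lceil N/10\rceil$ distinct high stations have been polled.
Note that $U_k$ contains a high station.

\medskip\noindent
\textsf{Case 1:} Some band $I_g$ contains at least $W/4$ stations of~$U_k$.

Obtain $c$ from $x^{(k)}$ by adding $W$ to the entry of each of these stations.
This is a cap, because $W^2/4\ge4D>k$.
Surpluses increase only at levels in $I_g\cup I_{g+1}$, where $\omega$ vanishes.
So $\Psi$ increases by at most $4D/J$.
Each polled high station $i$ is no longer counted at level~$x_i$, where $\omega\ge1/8$.
So $\Phi$ decreases by at least $N/80$.
Therefore
\[
\Gamma(c)-\Gamma(x)\le-\frac N{80}+\frac{320D^2}{N^2J}\le-\frac N{80}+\frac{8000D^{5/2}}{N^3}\le-\frac N{160}\le-\frac DN .
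\]

\noindent
\textsf{Case 2:} Every band contains fewer than $W/4$ stations of~$U_k$.

Then every band contains at least $W/4$ stations polled by step~$k$.
Let $v\in U_k$ have the largest entry, so that $x_v\ge5N/8$.
Obtain the cap $c$ from $x^{(k)}$ by setting $c_v=\infty$.

For $\ell\le x_v$, the surplus at $\ell$ drops by at least the number of polled stations with $x_i=\ell$.
At least $J/2$ bands have total surplus at most $2D/J$ in~$x$.
So $\Psi$ decreases by at least $JW/8\ge N/40$.

For $x_v<\ell<N$, a station $i\ne v$ with $c_i\ge\ell$ has been polled, so $x_i\ge\ell+1$.
This gives $s_c(\ell)\le s_x(\ell+1)$.
Since $\omega(N)=0$ and $\omega(\ell)\le\omega(\ell+1)+1/N$, we obtain $\Phi(c)\le\Phi(x)+D/N$.
Therefore $\Gamma(c)-\Gamma(x)\le D/N-2D/N=-D/N$.
\end{proof}

Theorem~\ref{thm:short} and Corollary~\ref{cor:horizon} together give the following.

\begin{corollary}
\label{cor:sharp}
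Let $b\ge1$ and $T\ge n^7$.
If $\log T=o(n^{2/3})$, then $Q(n,b,T)=(\frac12+o(1))n^2+b$.
If $T$ is polynomial in~$n$, then $Q(n,b,T)=n^2/2+b+n^{8/5+o(1)}$.
\end{corollary}

\section{Arbitrarily Long Executions}
\label{sec:long}

We now seek bounds that hold at all rounds.
A variant of the algorithm of~\cite{CKR09} provides a baseline.
Give the stations ranks $n,\ldots,1$, let a station of rank $k$ hold at least $k$ packets, and poll by decreasing rank.
A station that still holds $n$ packets after its poll takes rank~$n$, the stations it overtakes lose one rank, and the pass ends.
Lemma~\ref{lem:load} bounds the load by $n^2+n+b$.
We show that the coefficient of $n^2$ can be made smaller than~$1$, but not as small as~$1/2$.

\paragraph{Stable algorithm.}

Algorithm \textsc{Guard-The-Front} lets some stations of low rank be polled early.
It uses the numbers
\[
p=3\lfloor0.06\,n\rfloor,\qquad y=\lfloor0.035\,n\rfloor,\qquad h=2p+y,\qquad H=n+p/3 .
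\]
The stations have distinct \emph{ranks} $1,\ldots,n$.
Those of the $y$ highest ranks are \emph{leaders}.
Some stations of rank at most $p$ are \emph{guards}.
The leaders and guards form a sequence called the \emph{line}.
The leaders appear in it by decreasing rank, and its last member is a leader.
The public state consists of the ranks and the line.

For a member $i$ of the line, let $\gamma_i\le p$ be the number of guards before it, and let $\mu_i\le y$ be the number of leaders after it.
The \emph{credit} of a station $i$ of rank $k$ is
\[
\begin{cases}
k+(p-\gamma_i)/3 & \text{if $i$ is a leader,}\\
k+(p-\gamma_i)+\mu_i & \text{if $i$ is a guard,}\\
k & \text{otherwise.}
\end{cases}
\]
A leader has credit at most $H$, and a guard has credit at most~$h$.
Initially ranks equal names, there are no guards, and each station has as many dummies as its credit.

A pass polls the line in order, and then the other stations by decreasing rank.
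A polled station $i$ reports the number~$z_i$, which is its holding just after the transmission, or $H$ if that is smaller.
It is \emph{rich} if $z_i\ge h$.
A \emph{candidate} is a rich station of rank at most $p$ that is not a guard.
After a station $v$ is polled, the first applicable rule among the following is executed and ends the pass.
\begin{enumerate}
\item[(a)] If $z_v=H$, then $v$ takes rank $n$ and becomes a leader at the head of the line.
The stations that had higher ranks lose one rank.
A leader whose rank falls to $n-y$ leaves the line.
Then the guards not followed by any leader leave the line and cease to be guards.
\item[(b)] If $v$ and two earlier guards are rich, and no leader stands between any two of them, then these three move to the head of the line.
\item[(c)] Suppose that $v$ is a candidate and at least three candidates were polled before it.
Let $Z$ consist of $v$ and the stations of ranks $p+1,\ldots,n-y$.
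Tentatively give them the ranks $p,\ldots,n-y$ in nondecreasing order of their reports, breaking ties by names.
The rule applies if none of these ranks exceeds the report of its station.
In that case these ranks are adopted, and the stations whose ranks were above that of $v$ and at most $p$ lose one rank.
The first three candidates become guards at the head of the line.
\end{enumerate}
The rank of a guard never increases while it remains a guard, so it stays at most~$p$.

\begin{lemma}
\label{lem:guards}
At the start of every pass, the holding of each station is at least its credit, and hence positive.
\end{lemma}

\begin{proof}
This holds initially and is preserved by a failed pass.
When a rule applies, the following stations have new credits bounded by their reports: station $v$ in~(a), the three guards in~(b), and the new guards and the members of $Z$ in~(c).
For every other station, we check that the credit drops by at least~$1$ if it was polled, and does not grow otherwise.

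Consider rule (a).
A station that leaves the line loses at least one unit of credit.
It leaves from the end, so it does not affect the numbers $\gamma_i$ of the remaining members.
Each polled station that is not a guard loses a rank.
Each polled guard has $\mu_i$ decreased by~$1$, because either the leader $v$ overtakes it or the last leader leaves.
No rank or number $\mu_i$ of a guard increases, and no other station gains in rank.
A number $\gamma_i$ decreases only when $v$ was a guard before~$i$, and then by~$1$.
Such a station $i$ was not polled.
Its credit does not grow, since it loses a rank if it is a leader, and a unit of $\mu_i$ if it is a guard.

Under rule (b), the number $\gamma_i$ grows by $3$ for each polled leader, and by at least $1$ for each remaining polled guard.
Other credits do not change.

Under rule (c), the number $\gamma_i$ grows by $3$ for all earlier members of the line.
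The remaining polled stations lose a rank, and the unpolled ones keep their credits.
\end{proof}

\begin{theorem}
\label{thm:guard}
Against the leaky-bucket adversary of type $(1,b)$, the load of \textsc{Guard-The-Front} is at most $0.987\,n^2+b+\cO(n)$ at all rounds.
\end{theorem}

\begin{proof}
The initial total holding is $n(n+1)/2+yp/3\le0.51\,n^2$.
Consider a failed pass.
Rule~(a) never applied, so station $i$ held at most $z_i+1\le H$ packets at its start.
The total holding was thus at most $nH-\Delta$, where $\Delta=\sum_i(H-z_i-1)$ has nonnegative terms.

Rule (b) never applied, so there are at most $2y$ rich guards.
If there are at most three candidates, then at least $p-2y-3$ stations are not rich, and
\[
\Delta\ge(p-2y-3)(H-h)\ge0.11\cdot0.665\,n^2-\cO(n).
\]

Otherwise the test in rule (c) failed for the fourth candidate~$v$.
So for some $\ell$ with $p\le\ell\le n-y$, at least $\ell-p+1$ members of $Z$ reported less than~$\ell$.
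A station of rank $k$ reports at least $k-1$, by Lemma~\ref{lem:guards}.
Hence at most $\ell-p$ of these members differ from~$v$.
So $v$ is one of them, and $\ell>h$.
We obtain $\Delta\ge(\ell-p)(H-\ell)$.
This expression is concave in~$\ell$, and its values at $\ell=h$ and $\ell=n-y$ give
\[
\Delta\ge\min\{0.215\cdot0.665,\ 0.785\cdot0.095\}\,n^2-\cO(n).
\]

In both cases $\Delta\ge0.073\,n^2-\cO(n)$, while $nH\le1.06\,n^2$.
Lemmas~\ref{lem:load} and~\ref{lem:guards} complete the proof.
\end{proof}

\paragraph{Lower bound in exponential time.}

With enough time, the adversary can first reach a configuration in which the long queues cannot be made any shorter.
From then on, the algorithm must poll many short queues before it touches one of these long queues.
The short queues must hold enough packets to go through this $\Omega(n)$ times.

\begin{theorem}
\label{thm:long}
For every deterministic algorithm, some regular injections make the load reach $0.608\,n^2-\cO(n)$ within $n^{2n+2}$ rounds.
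\end{theorem}

\begin{proof}
Let $Q$ be the largest load attainable in this time.
We may assume $Q+2\le n^2$.
Put $S=(Q+1)^N$, so that $S(Q+2)^3\le n^{2n+2}$.
Lemma~\ref{lem:chain} gives a chain of length $S$ and size $Q_0\le Q$.
There are at most $S$ vectors of sum~$Q_0$, so two consecutive sets of the chain coincide.
We obtain a nonempty set $R$ all of whose vectors lead into~$R$.
They are all above the staircase, by Lemma~\ref{lem:staircase} applied to the chain $R,R,\ldots,R$.
Put $E=Q_0-\binom N2$.
It suffices to show that $E\ge0.108\,N^2-\cO(N)$.

Let $\lambda=\lfloor0.7N\rfloor$ and $Y=N-\lambda-2$.
Choose a vector of $R$ with the fewest entries greater than~$\lambda$.
Let $A=\{a_1,\ldots,a_q\}$ be the stations with these entries, and let $B$ be the other working stations.
The staircase gives $|B|\le\lambda+1$, so $q\ge Y+1$.
Let $R'$ consist of the vectors of $R$ whose entries in $B$ are all at most~$\lambda$.
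By the choice of~$A$, each vector of $R'$ has all its entries in $A$ greater than~$\lambda$.
Let $u^0$ be a vector $x\in R'$ for which $(x_{a_q},\ldots,x_{a_1})$ is lexicographically least.

We construct vectors $u^j\in R'$ and sets $P_j\subseteq B$, for $1\le j\le Y$, with these properties:
\begin{enumerate}
\item[(i)] $u^j$ agrees with $u^0$ at $a_{j+1},\ldots,a_q$;
\item[(ii)] $u^j_i\le u^{j-1}_i$ for all $i\in B$, with strict inequality for $i\in P_j$;
\item[(iii)] $\sum_{i\in P_j}(\lambda-u^j_i)\ge\lambda^2/2-E-N$.
\end{enumerate}

Suppose that $x=u^{j-1}$ has been defined, and take its schedule.
The set $\{a_j,\ldots,a_q\}$ has at least two members, so one of them occurs in the schedule.
Let $v_{k+1}$ be the first such occurrence, and put $P_j=B\setminus U_k$.
Take the cap at step $k$ obtained from $x^{(k)}$ by making the entry of $a_j$ infinite.
Let $u^j$ be a vector of $R$ below this cap.
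Then $u^j\in R'$, and (ii) holds.
The entries of $u^j$ at $a_{j+1},\ldots,a_q$ are at most those of~$u^0$, so (i) follows from the minimality of~$u^0$.

To prove (iii), obtain $c$ from $x^{(k+1)}$ by raising all entries in $B\setminus P_j$ to~$\lambda$.
If $|c|>Q_0$, then $c$ is a cap at step $k+1$, and some $x'\le c$ belongs to~$R$ and hence to~$R'$.
At $a_j,\ldots,a_q$, the entries of $x'$ are at most those of $u^0$, and the entry of $v_{k+1}$ is smaller.
This contradicts the choice of~$u^0$.
So $|c|\le Q_0$.
Since $x^{(k)}_i\ge u^j_i$ for $i\ne a_j$, it follows that
\begin{align*}
Q_0\ \ge\ |c|
&=\sum_{i\in A}x^{(k)}_i-1+\lambda|B|-\sum_{i\in P_j}\bigl(\lambda-x^{(k)}_i\bigr)\\
&\ge\sum_{i\ne a_j}\max\{\lambda,u^j_i\}-1-\sum_{i\in P_j}\bigl(\lambda-u^j_i\bigr).
\end{align*}
The vector $u^j$ is above the staircase, so
\[
\sum_{i\ne a_j}\max\{\lambda,u^j_i\}\ge\sum_{g=0}^{N-2}\max\{\lambda,g\}\ge\binom N2-(N-1)+\frac{\lambda^2}{2}.
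\]
These two estimates give (iii), which completes the construction.

The stations of $A$ have the $q$ largest entries of~$u^0$, which add up to at least $\binom N2-\binom{N-q}2$.
The entries of $u^Y$ in $B$ add up to at least $\binom{N-q}2$.
By (ii), the entries of $u^0$ in $B$ exceed them by at least $\sum_j|P_j|$ in total.
Hence
\begin{equation}
\label{eq:polls}
\sum_{j=1}^Y|P_j|\le E.
\end{equation}

Put $\theta=\lfloor0.2N\rfloor$ and $\nu=\lambda-\theta$.
Fix $i\in B$, and list the indices $j$ with $i\in P_j$ from last to first.
By (ii), the corresponding entries $u^j_i$ are at least $u^Y_i,\,u^Y_i+1,\,u^Y_i+2,\ldots$, respectively.
As $u^Y$ is above the staircase,
\begin{equation}
\label{eq:room}
\sum_{j=1}^Y\sum_{i\in P_j}(\nu-u^j_i)
\le\sum_{d=0}^{Y-1}\sum_{g\ge0}\max\{0,\nu-d-g\}
=\frac{\nu^3-(\nu-Y)^3}{6}+\cO(N^2).
\end{equation}
Sum (iii) over $j$, write $\lambda=\theta+\nu$, and apply \eqref{eq:polls} and~\eqref{eq:room}.
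This yields
\[
Y\Bigl(\frac{\lambda^2}{2}-E-N\Bigr)\le\theta E+\frac{\nu^3-(\nu-Y)^3}{6}+\cO(N^2).
\]
Here $Y=0.3N+\cO(1)$, $\nu=0.5N+\cO(1)$, and $Y+\theta\le0.5N$.
Therefore
\[
0.5\,NE\ge(0.0735-0.0195)N^3-\cO(N^2),
\]
and so $E\ge0.108\,N^2-\cO(N)$.
\end{proof}

We can now answer the question asked in the introduction.

\begin{corollary}
\label{cor:time}
Let $b\ge1$, and fix a constant $\alpha$ with $1/2<\alpha<0.608$.
The least $T$ such that $Q(n,b,T)\ge\alpha n^2+b$ exists, and satisfies $2^{\Omega(n^{2/3})}\le T\le n^{2n+2}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:long} gives the upper bound.
If $\lg(nT)\le\varepsilon n^{2/3}$ for a sufficiently small constant $\varepsilon>0$, then Corollary~\ref{cor:horizon} gives $Q(n,b,T)\le(\frac12+\cO(\varepsilon^{3/5}))n^2+b<\alpha n^2+b$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We examined how the optimal queue size of deterministic broadcasting at throughput~$1$ depends on the length of an execution.
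For polynomial lengths of at least~$n^7$, we found the leading term and the exponent of the next one.
The worst case over all time is larger by $\Omega(n^2)$ packets, and no adversary can force this increase on every algorithm in polynomial time.

Three gaps remain.
For unbounded executions, we have only placed the coefficient of $n^2$ between $0.608$ and $0.987$.
The time at which the coefficient leaves $1/2$ lies between $2^{\Omega(n^{2/3})}$ and $2^{\cO(n\log n)}$.
For polynomial lengths, our bounds on the second term differ by a factor of $\cO(\log^{3/5}n)$.
It would also be interesting to know whether the coefficient $1/2$ can be achieved with a constant number of control bits per message.

\end{document}
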